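# A Short Proof of the Eigenvalue Divergence Theorem for IBOSS Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based optimal subdata selection (IBOSS) reduces a large data set to a small one by a deterministic rule. For logistic regression with two normal covariates, Cheng, Wang and Yang used extreme value theory to prove that the largest eigenvalue of the subdata information matrix diverges as the full data grow, with the subdata size fixed. We give a short elementary proof. It applies to independent, identically distributed covariates with full support in any dimension $m\ge2$. As in the original proof, the information is evaluated at the parameter used to screen the data, whose slope part must be nonzero. For two nondegenerate normal covariates and a nonzero true slope, we also show that this convention matters: if a maximum likelihood pilot of fixed size is used for screening, the information at the true parameter tends to zero.

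*Keywords:* Information matrix, Pilot estimator, Subdata selection

## 1. Introduction

When a data set is too large to be analyzed whole, a model can be fitted to a small part of it. That part is often drawn at random, with probabilities based on leverage scores [1] or on an optimality criterion [2]. The information in such a subsample is typically limited by its size. For linear regression, Wang, Yang and Stufken [3] introduced the IBOSS approach, which keeps the rows with extreme covariate values. They bounded the variances of the slope estimators in terms of the covariate ranges, which can keep growing with the full data size.

Cheng, Wang and Yang [4] carried this approach over to logistic regression. Their algorithm screens the rows by the value of the linear predictor and then takes extreme rows among those that remain. Their main result, Theorem 3.2 of [4], says that for bivariate normal covariates the information matrix of the subdata has an eigenvalue tending to infinity. Other selection rules for nonlinear models have since been developed in [5, 6, 7]. The only proof of the theorem that we know is the original one, which derives the limiting distribution of the extremes of the screened covariates.

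Is that limiting distribution needed? It is not. The screening region is an unbounded slab, so the sample eventually contains a point far out in it. The algorithm must select a row at least as far out, and this one row makes an eigenvalue large.

The contribution of this paper is that it (i) turns this observation into a complete proof of the theorem, (ii) extends the theorem, by the same proof, to any dimension $m\ge2$ and any covariate distribution with full support, and (iii) examines, for normal covariates, the pilot estimator that the algorithm uses but the original proof leaves out.

Section 2 gives the notation and reviews the existing proof. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplemental material at the end, where Section S.1 alone proves the theorem of [4].

## 2. Notations and Existing Results

Let $(Y_i,Z_i)$, $i=1,2,\ldots$, be independent and identically distributed, with $Z_i=(z_{i1},\ldots,z_{im})^T$ and $X_i=(1,Z_i^T)^T$. The full data are the first $n$ rows, and the model is

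$$\mathrm{Prob}(Y_i=1\mid X_i)=\frac{e^{X_i^T\beta}}{1+e^{X_i^T\beta}}.$$

For $b=(b_0,b_1,\ldots,b_m)^T$, write $b_s=(b_1,\ldots,b_m)^T$ for the slope part. Let $\Psi(c)=e^c/(1+e^c)^2$, a positive even function that decreases on $[0,\infty)$, and let $c^*>0$ maximize $c^2\Psi(c)^{m+1}$.

### 2.1. The two-stage algorithm

Fix a tolerance $\delta>0$ and a subdata size $k\ge1$, and put $r=\lceil k/(2m)\rceil$. Given a screening vector $b$, the algorithm of [4] is as follows.

**Stage 1.** Retain the rows $i\le n$ with $\min(|X_i^Tb-c^*|,\,|X_i^Tb+c^*|)\le\delta$. Denote the set of these rows by $B_n(b)$ and their number by $n_1$.

**Stage 2.** In round $j=1,\ldots,m$, among the retained rows not yet selected, select the $r$ with the largest and the $r$ with the smallest values of $z_{ij}$. If fewer than $2r$ remain, select them all. Ties may be broken in any way.

The selected set $S_n(b)$ has at most $2mr$ rows. Its information matrix at a parameter value $\theta$ is

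$$I_n(b,\theta)=\sum_{i\in S_n(b)}\Psi(X_i^T\theta)X_iX_i^T. \tag{2.1}$$

In applications, $b$ is an estimate $\hat\beta$ from a uniform pilot sample of size $k_0$. The proof in [4] uses $\beta$ both for screening and in the weights; see display (1.7) of its supplement and the text before it. In the present notation, its result is the following.

**Theorem 2.1** ([4, Theorem 3.2]). *Let $m=2$, let $Z_i\sim N(u,\Sigma)$ with $\Sigma$ nonsingular, and let $\beta_1\ne0$ and $\beta_2\neq0$. Then the largest eigenvalue of $I_n(\beta,\beta)$ tends to infinity as $n_1\to\infty$.*

### 2.2. The existing proof

The proof in [4] has four steps.

1. The density of each covariate, conditional on passing Stage 1, is computed from formulas for the truncated bivariate normal distribution [8].
2. This conditional distribution is shown to have unbounded quantiles and, by a criterion in [9], to lie in the Gumbel domain of attraction.
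3. Limit theorems for order statistics [10] are used to locate all the selected rows.
4. The weights $\Psi$ are bounded below on the screening region, and divergence of the trace gives divergence of an eigenvalue.

We keep the idea of the fourth step, which is due to [4]. We also use the principle from [3] that the range of the covariates governs the information. The first three steps are replaced by the standard fact that an independent sample is almost surely dense in its support. A related unboundedness statement appears in the second step above, where it is an input to the extreme value argument. Our point is that unboundedness is enough by itself.

## 3. Asymptotic Properties

### 3.1. Divergence of the largest eigenvalue

A distribution on $\mathbb R^m$ has *full support* if it gives positive probability to every open ball. Nonsingular normal distributions have this property, as do the normal mixture and the multivariate $t$ distribution simulated in [4].

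**Theorem 3.1.** *Let $m\ge2$ and let the distribution of $Z_i$ have full support. With probability one, the following holds for every $b$ with $b_s\ne0$ and every sequence $b^{(n)}\to b$:*

$$\lambda_{\max}\{I_n(b^{(n)},b^{(n)})\}\to\infty\qquad\text{as } n\to\infty .$$

Taking $m=2$ and $b^{(n)}=\beta$ gives Theorem 2.1 with almost sure convergence, since $n_1\le n$ and so $n_1\to\infty$ forces $n\to\infty$. Only one of $\beta_1,\beta_2$ has to be nonzero.

The exceptional null set does not depend on the screening vectors, so these may depend on the data in any way. In particular, the theorem covers the estimated information $I_n(\hat\beta,\hat\beta)$ for any fixed pilot estimate with nonzero slope part. The proof also works when $\delta$ is replaced by data-dependent tolerances with a finite positive limit.

### 3.2. The role of the pilot estimator

The wording of the theorem in [4] could also be read as a claim about $I_n(\hat\beta,\beta)$, where the pilot does the screening and the information is evaluated at the true parameter. The next result shows that this claim holds for sufficiently accurate pilots and fails for a pilot of fixed size. It is not used in proving Theorem 2.1 or Theorem 3.1.

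**Theorem 3.2.** *Let $Z_i\sim N(u,\Sigma)$ with $\Sigma$ nonsingular, and let $\beta_s\ne0$.*

*(i) If $m\ge2$ and $\|b^{(n)}-\beta\|=O_P(1/\sqrt{\log n})$, then $\lambda_{\max}\{I_n(b^{(n)},\beta)\}\to\infty$ in probability.*

*(ii) Let $m=2$ and fix $k_0$. Let $E$ be the event that the likelihood of the first $k_0$ rows has a unique finite maximizer $\hat\beta$. Almost surely on $E$,*

$$\lambda_{\max}\{I_n(\hat\beta,\hat\beta)\}\to\infty\qquad\text{and}\qquad I_n(\hat\beta,\beta)\to0 .$$

The condition in (i) holds for any $\sqrt{k_0}$-consistent pilot with $k_0\ge\log n$. In (ii), $E$ is the event on which the pilot estimate is defined. By exchangeability, a pilot drawn uniformly without replacement gives the same distribution at each $n$ as the first $k_0$ rows, so for such a pilot the two limits hold in probability.

The reason for (ii) is that the estimated slab is slightly tilted against the true one. Its distant points therefore have large true linear predictors and exponentially small weights.

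## 4. Discussion

The eigenvalue divergence theorem of [4] rests on two facts: the weights are bounded below on the screening region, and the covariates are unbounded there. Normality and extreme value theory are not required. The longer argument of [4] also describes the asymptotic positions of the selected rows, which the theorem does not assert and our proof does not provide.

In the setting of Theorem 2.1, only one eigenvalue diverges. Indeed, $a^TX_i$ is uniformly bounded over retained rows and over unit vectors $a$ in the plane spanned by $(1,0,0)^T$ and $\beta$. The quadratic form of $I_n(\beta,\beta)$ is thus bounded on these unit vectors, and the min-max principle bounds the two smaller eigenvalues.

Theorem 3.2 concerns the limit $n\to\infty$ and does not conflict with the finite sample gains reported in [4]. We have not determined the smallest pilot size that preserves divergence at the true parameter.

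## Supplemental Material

### S.1. Proof of Theorem 3.1

Write $\lambda_n=\lambda_{\max}\{I_n(b^{(n)},b^{(n)})\}$. Every retained row has weight at least $\psi=\Psi(c^*+\delta)>0$. If row $i$ is retained, then for each $j$ some selected row $\ell$ has $|z_{\ell j}|\ge|z_{ij}|$: either $i$ is itself selected, or it lies between the two extremes taken in round $j$. The largest eigenvalue of a symmetric matrix is at least each diagonal entry, so (2.1) gives

$$\lambda_n\ge\psi\max_j z_{ij}^2\qquad\text{for every } i\in B_n(b^{(n)}). \tag{S.1}$$

A ball of probability $p>0$ is missed by all the $Z_i$ with probability $\lim_n(1-p)^n=0$. Applying this to the countably many balls with rational center and radius shows that $\{Z_1,Z_2,\ldots\}$ is almost surely dense in $\mathbb R^m$. Fix such an outcome.

For $t>0$, consider the open set

$$\Big\{z\in\mathbb R^m:\ |b_0+b_s^Tz-c^*|<\delta,\ \ \max_j|z_j|>t\Big\}.$$

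It is nonempty, because the hyperplane $b_0+b_s^Tz=c^*$ is unbounded when $m\ge2$. Hence it contains some $Z_i$. Since $X_i^Tb^{(n)}\to X_i^Tb$, row $i$ is retained for all large $n$, and then $\lambda_n>\psi t^2$ by (S.1). As $t$ is arbitrary, $\lambda_n\to\infty$. ∎

### S.2. Proof of Theorem 3.2

**(i)** Every subsequence of $b^{(n)}$ has a further subsequence converging to $\beta$ almost surely, and the argument of Section S.1 applies along it. Thus $\lambda_{\max}\{I_n(b^{(n)},b^{(n)})\}\to\infty$ in probability.

A union bound on normal tails gives $\max_{i\le n}\|X_i\|=O_P(\sqrt{\log n})$, so

$$\Delta_n=\max_{i\le n}|X_i^T(b^{(n)}-\beta)|=O_P(1).$$

Since $|(\log\Psi)'(c)|=|\tanh(c/2)|\le1$, we have $I_n(b^{(n)},\beta)\ge e^{-\Delta_n}I_n(b^{(n)},b^{(n)})$ in the Loewner order, and the conclusion follows.

**(ii)** We first show that, for each fixed nonzero $w\in\mathbb R^2$, the event that $E$ occurs and $\hat\beta_s$ is a multiple of $w$ has probability zero.

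Take $v\ne0$ orthogonal to $w$, and put $U_i=w^TZ_i$ and $V_i=v^TZ_i$. On the event in question, the pilot fit is also the unique maximum likelihood fit of the submodel with regressors $(1,U_i)$. The fitted probabilities $\tilde p_i\in(0,1)$ of that submodel are functions of $(Y_\ell,U_\ell)_{\ell\le k_0}$. The score equation of the full model in the direction $v$ then reads

$$\sum_{i\le k_0}(Y_i-\tilde p_i)V_i=0 .$$

Conditionally on $(Y_\ell,U_\ell)_{\ell\le k_0}$, this is a linear equation with fixed nonzero coefficients, and $(V_1,\ldots,V_{k_0})$ has a density. The equation therefore holds with probability zero.

Apply this with $w=(1,0)^T$, $(0,1)^T$ and $\beta_s$. Almost surely on $E$, we get that $\hat\beta_1\hat\beta_2\ne0$ and that $\hat\beta_s$ and $\beta_s$ are linearly independent. Theorem 3.1 now gives the first limit. For the second, fix such an outcome for which the $Z_i$ are also dense, so that every nonempty open set contains infinitely many of them.

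Because $\hat\beta_1\hat\beta_2\neq0$, each coordinate is unbounded above and below on the line $\hat\beta_0+\hat\beta_s^Tz=c^*$. So for every $t>0$, all large $n$ and $j=1,2$, at least $3r$ retained rows have $z_{ij}>t$ and at least $3r$ have $z_{ij}<-t$. At most $2r$ rows are removed before either round, so every row selected in round $j$ has $|z_{ij}|>t$. Consequently,

$$\min_{i\in S_n(\hat\beta)}\|X_i\|\to\infty. \tag{S.2}$$

By linear independence, the map $x=(x_0,x_1,x_2)^T\mapsto(x_0,\,x^T\hat\beta,\,x^T\beta)$ is invertible. On retained rows its first component is $1$ and its second is at most $c^*+\delta$ in absolute value. Hence these rows satisfy $\|X_i\|\le K(1+|X_i^T\beta|)$ for some $K>0$ that does not depend on $i$ or $n$. Using $\Psi(c)\le e^{-|c|}$, we obtain

$$\operatorname{tr} I_n(\hat\beta,\beta)\le\sum_{i\in S_n(\hat\beta)}\|X_i\|^2\,e^{\,1-\|X_i\|/K}.$$

The sum has at most $4r$ terms, so it tends to zero by (S.2). The matrix is nonnegative definite, and therefore it tends to zero as well. ∎
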